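\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof of bilinear constraint based ADMM\\
for mixed Poisson-Gaussian noise removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the convergence
theorem of Zhang, Duan, Lu, Ng and Chang for BCA, their bilinear constraint
based ADMM for mixed Poisson-Gaussian denoising. Once the multiplier is
eliminated, BCA is a block descent method for a single function, as the sign of
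one factored derivative shows. The theorem then follows by compactness, without
sufficient decrease or relative error estimates. The proof needs a weaker
condition on the penalty parameter than the original one, and it shows that the
whole sequence converges to the unique minimizer of the model. By a separate
argument, we also show that the positive lower bound on the iterates, which the
theorem assumes, always exists.
\end{abstract}

\section{Introduction}

Images recorded by photon detectors often carry both Poisson noise and additive
Gaussian noise. Lanza et al.\ \cite{Lanza} and Calatroni et al.\
\cite{Calatroni} treated this mixture by joint maximum a posteriori estimation,
which leads to the total variation regularized infimal convolution (TV-IC)
model. Zhang et al.\ \cite{Zhang} rewrote the model with a bilinear constraint
and solved it by the alternating direction method of multipliers (ADMM). They
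called the resulting algorithm BCA. Their main theorem assumes that an auxiliary
variable stays away from zero and that the penalty parameter is large. It states
that the iterates are bounded, that their successive differences vanish, and
that their limit points are stationary. Chen et al.\ \cite{Chen} later proposed
a proximal variant without inner iterations and proved its convergence.

The only earlier proof of this theorem that we know is the original one. It
follows the scheme developed for nonconvex ADMM by Hong et al.\ \cite{Hong} and
Wang et al.\ \cite{Wang}. First, the decrease of the augmented Lagrangian in
three primal steps is estimated and weighed against its increase in the
multiplier step. Next, coercivity is proved by a case analysis. Finally, four
partial subgradients are bounded by the successive differences. General theories
for ADMM with nonlinear constraints were given by Gao et al.\ \cite{Gao} and by
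Hien and Papadimitriou \cite{Hien}. They control the multiplier through a smooth
block that enters the constraint by a fixed linear map. In BCA the only block
that enters in this way carries the total variation, so these theories do not
apply directly.

In order to avoid these estimates, we treat the last primal step and the
multiplier step as one step. The augmented Lagrangian then becomes a function
$\Psi$ of the primal variables alone. Our main observation is that the
derivative of $\Psi$ in the last variable is a product of two factors, whose
signs are known along the step. Hence $\Psi$ decreases whenever the iterate
moves, and we never need to know by how much.

Several ingredients are borrowed. The identity that eliminates the multiplier is
\cite[Lemma 3.1]{Zhang}, and we rederive it in one line. Apart from the total
variation term, $\Psi$ is the function $\mathcal G$ of \cite[Lemma 3.5]{Zhang},
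which serves there as a lower bound. Replacing the multiplier by a function of
the primal variables goes back to Fletcher \cite{Fletcher}, and Themelis and
Patrinos \cite{Themelis} used a related reduction to simplify the analysis of
linearly constrained ADMM. The passage from strict descent to fixed points is
the classical argument of Zangwill \cite{Zangwill} and Meyer \cite{Meyer}, which
we write out. Our proofs invoke no result from these works.

The rest of the paper has four sections. Section~\ref{sec:review} recalls the
model and the algorithm. Section~\ref{sec:conv} contains the complete proof of
the theorem. Section~\ref{sec:valid}, which that proof does not use, verifies
the assumed lower bound. Section~\ref{sec:concl} concludes.

\section{Review of TV-IC Model and BCA}\label{sec:review}

This section fixes the notation. The data $f\in\R^n$ and the parameters
$\lambda_1,\lambda_2,\epsilon,\alpha>0$ are given. The product $\circ$ and the
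quotients, logarithms and inequalities of vectors are element-wise. The norm
$\|\cdot\|$ is Euclidean, and $\one$ is the vector of ones.

\subsection{Review of TV-IC Model}

Let $J(u)=\sum_i|\nabla u_i|$ be the discrete total variation. We only use that
$J$ is a seminorm on $\R^n$. Let $\cV=\{v: v\ge\epsilon\one\}$, and let
$\chi_\cV$ equal $0$ on $\cV$ and $+\infty$ elsewhere. The TV-IC model minimizes
\begin{equation}\label{eq:H}
H(u,v)=J(u)+\chi_\cV(v)+\frac{\lambda_1}{2}\|v-f\|^2
+\lambda_2\sum_i\Big(u_i-v_i\ln\frac{u_i}{v_i}-v_i\Big)
\end{equation}
over $u,v>0$.

\subsection{Review of BCA}

Write $w$ for the ratio $u/v$ and impose the constraint $u=v\circ w$. The
augmented Lagrangian, defined for $w>0$, is
\begin{equation}\label{eq:L}
\begin{aligned}
L_\alpha(u,v,w,\Lambda)={}&J(u)+\chi_\cV(v)+\frac{\lambda_1}{2}\|v-f\|^2
+\lambda_2\sum_i(u_i-v_i\ln w_i-v_i)\\
&+\langle\Lambda,v\circ w-u\rangle+\frac\alpha2\|v\circ w-u\|^2,
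\end{aligned}
\end{equation}
and BCA is the iteration
\begin{subequations}\label{eq:bca}
\begin{align}
u^{k+1}&=\argmin_u L_\alpha(u,v^k,w^k,\Lambda^k),\label{eq:u}\\
v^{k+1}&=\argmin_v L_\alpha(u^{k+1},v,w^k,\Lambda^k),\label{eq:v}\\
w^{k+1}&=\argmin_{w>0} L_\alpha(u^{k+1},v^{k+1},w,\Lambda^k),\label{eq:w}\\
\Lambda^{k+1}&=\Lambda^k+\alpha(v^{k+1}\circ w^{k+1}-u^{k+1}).\label{eq:mult}
\end{align}
\end{subequations}
Each subproblem is strictly convex with compact sublevel sets, so it has exactly
one solution. About the first iteration we use only that $v^1\in\cV$ and that
\eqref{eq:w}--\eqref{eq:mult} hold. This covers any initialization. It also
covers \cite[Algorithm 1]{Zhang}, whose explicit formula for $v^{k+1}$ takes
values in $\cV$ and agrees with \eqref{eq:v} for $k\ge1$.

Both $H$ and $L_\alpha$ are sums of a smooth function and the separable convex
function $J(u)+\chi_\cV(v)$. A point is therefore \emph{stationary} exactly when
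$0$ lies in the partial subdifferential with respect to each block of variables.

\section{Convergence Analysis of BCA}\label{sec:conv}

In this section, we eliminate the multiplier, prove one lemma, and deduce the
theorem. The following hypothesis is that of \cite{Zhang}, except that we need
it only for large $k$.

\begin{assumption}\label{as}
There is a constant $c>0$ such that $w^k\ge c\one$ for all sufficiently large
$k$.
\end{assumption}

\subsection{BCA as a descent method}

The optimality condition of \eqref{eq:w}, combined with \eqref{eq:mult}, reads
$v^{k+1}\circ(\Lambda^{k+1}-\lambda_2/w^{k+1})=0$. Since $v^{k+1}>0$,
\begin{equation}\label{eq:id}
\Lambda^k=\lambda_2/w^k\qquad(k\ge1).
\end{equation}
For $x=(u,v,w)$ with $v\in\cV$ and $w>0$, we therefore set
$\Psi(x)=L_\alpha(u,v,w,\lambda_2/w)$, that is,
\begin{equation}\label{eq:Psi}
\Psi(x)=J(u)+\frac{\lambda_1}{2}\|v-f\|^2
+\sum_i\Big[\lambda_2\Big(u_i-\frac{u_i}{w_i}-v_i\ln w_i\Big)
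+\frac\alpha2(v_iw_i-u_i)^2\Big].
\end{equation}
Its derivative in $w_i$ factors:
\begin{equation}\label{eq:key}
\frac{\partial\Psi}{\partial w_i}
=(v_iw_i-u_i)\Big(\alpha v_i-\frac{\lambda_2}{w_i^2}\Big).
\end{equation}
Let $x^k=(u^k,v^k,w^k)$. By \eqref{eq:bca} and \eqref{eq:id}, for $k\ge1$ the
pair $(x,x')=(x^k,x^{k+1})$ satisfies
\begin{subequations}\label{eq:S}
\begin{align}
\Psi(u',v,w)&\le\Psi(a,v,w)\quad\text{for all }a\in\R^n,\label{eq:Su}\\
\Psi(u',v',w)&\le\Psi(u',b,w)\quad\text{for all }b\in\cV,\label{eq:Sv}\\
\alpha(v'\circ w'-u')&=\lambda_2/w'-\lambda_2/w.\label{eq:Sw}
\end{align}
\end{subequations}
The function $\Psi$ is continuous on the closed set
$\Omega=\{(u,v,w): v\ge\epsilon\one,\ w\ge c\one\}$. Hence the relations
\eqref{eq:S} are preserved under limits in $\Omega\times\Omega$.

\begin{lemma}\label{le:descent}
Let $\alpha\ge\lambda_2/(c^2\epsilon)$. If $x,x'\in\Omega$ satisfy \eqref{eq:S}
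and $x'\ne x$, then $\Psi(x')<\Psi(x)$.
\end{lemma}

\begin{proof}
We pass from $x$ to $x'$ by replacing $u$, then $v$, then each $w_i$ in turn,
and show that every replacement that changes the point lowers $\Psi$. For $u$
and $v$ this follows from \eqref{eq:Su} and \eqref{eq:Sv}, because $\Psi$ is
strictly convex in each of these two blocks.

Suppose that $w_i'\ne w_i$, and evaluate \eqref{eq:key} at $(u_i',v_i',t)$ with
$t$ strictly between $w_i$ and $w_i'$. The second factor is positive, since
$v_i'\ge\epsilon$ and $t>c$. By \eqref{eq:Sw}, the first factor is
\[
v_i't-u_i'=v_i'(t-w_i')+\frac{\lambda_2}{\alpha}\Big(\frac1{w_i'}-\frac1{w_i}\Big),
\]
and both terms have the sign of $w_i-w_i'$. So $\Psi$ strictly decreases as $t$
moves from $w_i$ to $w_i'$.
\end{proof}

\subsection{The convergence theorem}

Items (1)--(3) below are the conclusions of \cite[Theorem 1]{Zhang}. They are
stated there under the stronger condition
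$\alpha>\max\{\sqrt2\lambda_2/(c^2\epsilon),\ \lambda_2(1/c-1)^2\}$.
Item (4) is an addition.

\begin{thm}\label{th:main}
Suppose that Assumption~\ref{as} holds and $\alpha\ge\lambda_2/(c^2\epsilon)$.
Then:
\begin{itemize}
\item[(1)] The BCA iterates $(u^k,v^k,w^k,\Lambda^k)$ are bounded, and so have a
limit point.
\item[(2)] The differences $u^{k+1}-u^k$, $v^{k+1}-v^k$, $w^{k+1}-w^k$ and
$\Lambda^{k+1}-\Lambda^k$ tend to $0$.
\item[(3)] Every limit point $(u^*,v^*,w^*,\Lambda^*)$ is stationary for
$L_\alpha$, and $(u^*,v^*)$ is stationary for $H$.
\item[(4)] The whole sequence converges, and $(u^*,v^*)$ is the unique minimizer
of $H$.
\end{itemize}
\end{thm}

\begin{proof}
Discard finitely many terms, so that $k\ge1$ and $x^k\in\Omega$. By
Lemma~\ref{le:descent}, $\Psi(x^k)$ is nonincreasing.

(1) In terms of $s=v\circ w-u$, formula \eqref{eq:Psi} becomes
\[
\Psi(x)=J(u)+\sum_i\Big[\frac{\lambda_1}{2}(v_i-f_i)^2
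+\lambda_2v_i(w_i-1-\ln w_i)
+\frac\alpha2s_i^2+\lambda_2\Big(\frac1{w_i}-1\Big)s_i\Big].
\]
Let $M=\lambda_2(1+1/c)$. Since $J\ge0$ and $t-1-\ln t\ge0$, on $\Omega$ we have
\[
\Psi(x)\ge\sum_i\Big[\frac{\lambda_1}{2}(v_i-f_i)^2
+\lambda_2\epsilon(w_i-1-\ln w_i)
+\Big(\frac\alpha2s_i^2-M|s_i|\Big)\Big].
\]
Each of the three terms is a function of one variable that is bounded below and
has bounded sublevel sets. As $\Psi(x^k)$ is bounded above, $v^k$, $w^k$ and
$s^k$ are bounded. So are $u^k=v^k\circ w^k-s^k$ and $\Lambda^k=\lambda_2/w^k$.

(2) Let $(x,x')$ be any limit point of the bounded sequence $(x^k,x^{k+1})$. It
lies in $\Omega\times\Omega$ and satisfies \eqref{eq:S}. Both $\Psi(x)$ and
$\Psi(x')$ equal the limit of the monotone sequence $\Psi(x^k)$, so $x'=x$ by
Lemma~\ref{le:descent}. Hence $x^{k+1}-x^k\to0$. By \eqref{eq:id} and
$w^k\ge c\one$, also $\Lambda^{k+1}-\Lambda^k\to0$.

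(3) Let $x^*=(u^*,v^*,w^*)$. By (2), the pair $(x^*,x^*)$ satisfies
\eqref{eq:S}. From \eqref{eq:Sw} and \eqref{eq:id} we get
\begin{equation}\label{eq:feas}
u^*=v^*\circ w^*>0,\qquad \Lambda^*=\lambda_2/w^*,
\end{equation}
so $\nabla_\Lambda L_\alpha$ and $\nabla_wL_\alpha$ vanish at the limit point.
The optimality conditions of \eqref{eq:Su} and \eqref{eq:Sv} now read
\[
0\in\partial J(u^*)+\lambda_2\one-\lambda_2/w^*,\qquad
0\in\partial\chi_\cV(v^*)+\lambda_1(v^*-f)-\lambda_2\ln w^*.
\]
By \eqref{eq:feas}, the two right-hand sides are $\partial_uL_\alpha$ and
$\partial_vL_\alpha$ at the limit point. Since $w^*=u^*/v^*$, they are also
$\partial_uH(u^*,v^*)$ and $\partial_vH(u^*,v^*)$.

(4) The second derivative of the smooth part of $H$ in a direction $(a,b)\ne0$
is
\[
\lambda_1\|b\|^2+\lambda_2\sum_iv_i\Big(\frac{a_i}{u_i}-\frac{b_i}{v_i}\Big)^2>0.
\]
Thus $H$ is strictly convex, and its stationary point $(u^*,v^*)$ is its unique
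minimizer. By \eqref{eq:feas}, this determines $w^*$ and $\Lambda^*$. A bounded
sequence with only one limit point converges.
\end{proof}

\begin{rem}
The sign argument of Lemma~\ref{le:descent} replaces the quadratic growth lemma
and the four estimates for sufficient decrease in
\cite[Lemmas 3.3 and 3.4]{Zhang}, which produce the factor $\sqrt2$. The
variable $s$ replaces the case analysis of \cite[Lemma 3.5]{Zhang}, which
produces the condition $\alpha>\lambda_2(1/c-1)^2$. The subgradient estimates
\cite[(3.20)--(3.23)]{Zhang} are not needed, because optimality conditions for
$u$ and $v$ are written only at a fixed point.
\end{rem}

\section{Validation of Assumption~\ref{as}}\label{sec:valid}

The lower bound on $w^k$ was checked numerically in \cite{Zhang}. Here we prove
it, with a constant that depends neither on $\alpha$ nor on the initialization.
Let $Q=\max_iJ(e_i)$, where $e_i$ are the coordinate vectors. For the usual
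forward differences in two dimensions, $Q\le2+\sqrt2$. Set
\[
c_0=\min\Big\{\frac{\lambda_2}{\lambda_2+Q},\
\exp\Big(-\frac{\lambda_1\|f\|_\infty}{\lambda_2}\Big)\Big\}.
\]

\begin{lemma}\label{le:lower}
For every $\alpha>0$, Assumption~\ref{as} holds with every $c\in(0,c_0)$.
\end{lemma}

\begin{proof}
Fix $i$ and $k\ge1$. In this proof $v,w$ denote the scalars $v_i^k,w_i^k$, and
$u',v',w'$ denote $u_i^{k+1},v_i^{k+1},w_i^{k+1}$. We first show that
\begin{equation}\label{eq:claim}
\alpha w(v'w-u')+\lambda_1(v'-\epsilon)\le\lambda_2\Big(\frac w{c_0}-1\Big).
\end{equation}
If $v'>\epsilon$, the optimality condition of \eqref{eq:Sv} shows that the
left-hand side equals
\[
\lambda_2\ln w+\lambda_1(f_i-\epsilon)\le\lambda_2\ln\frac w{c_0}
\le\lambda_2\Big(\frac w{c_0}-1\Big).
\]
If $v'=\epsilon$, then $v'\le v$, and the left-hand side is at most
$\alpha w(vw-u')$. By \eqref{eq:Su}, the latter equals
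$(q_i+\lambda_2)w-\lambda_2$ for some $q\in\partial J(u^{k+1})$. Since
$q_i\le J(u^{k+1}+e_i)-J(u^{k+1})\le Q$ and $Q+\lambda_2\le\lambda_2/c_0$, we
again obtain \eqref{eq:claim}.

Divide \eqref{eq:claim} by $w$ and eliminate $u'$ by \eqref{eq:Sw}. This gives
\[
\alpha v'(w'-w)\ge\frac{\lambda_2}{w'}-\frac{\lambda_2}{c_0}
+\frac{\lambda_1(v'-\epsilon)}{w}.
\]
Suppose that $w'\le c$. Then the right-hand side is positive, so $w<w'\le c$.
Consequently the right-hand side is at least
$\kappa\epsilon+\kappa(v'-\epsilon)=\kappa v'$, where
\[
\kappa=\min\Big\{\frac{\lambda_2}{\epsilon}\Big(\frac1c-\frac1{c_0}\Big),\
\frac{\lambda_1}{c}\Big\}>0.
\]
Thus $w_i^{k+1}\le c$ implies $w_i^k\le w_i^{k+1}-\kappa/\alpha$. By backward
induction, it implies $0<w_i^1\le c-k\kappa/\alpha$, which is impossible once
$k\ge\alpha c/\kappa$.
\end{proof}

\begin{thm}\label{th:uncond}
If $\alpha>\lambda_2/(c_0^2\epsilon)$, then conclusions (1)--(4) of
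Theorem~\ref{th:main} hold for every initialization, with no assumption on the
iterates.
\end{thm}

\begin{proof}
Apply Lemma~\ref{le:lower} and Theorem~\ref{th:main} with
$c=\sqrt{\lambda_2/(\alpha\epsilon)}<c_0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We derived the convergence theorem for BCA from the factorization
\eqref{eq:key} and a compactness argument. The same proof weakens the condition
on $\alpha$ and gives convergence of the whole sequence to the minimizer of the
TV-IC model. A separate argument removes the assumption on the iterates. As in
\cite{Zhang}, the subproblems are taken to be solved exactly and the threshold
for $\alpha$ grows like $1/\epsilon$. We do not claim that this threshold or the
constant $c_0$ is sharp. Small penalty parameters, the case $\epsilon=0$ and the
fully splitting variant BCA$_f$ are not covered by our argument.

\begin{thebibliography}{99}

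\bibitem{Calatroni}
L.~Calatroni, J.~C. De~Los~Reyes and C.-B. Sch\"onlieb,
\emph{Infimal convolution of data discrepancies for mixed noise removal},
SIAM J. Imaging Sci., 10 (2017), pp.~1196--1233.

\bibitem{Chen}
M.~Chen, Y.~Tang, J.~Zhang and T.~Zeng,
\emph{Proximal ADMM approach for image restoration with mixed Poisson-Gaussian
noise}, J. Comput. Math., 43 (2025), pp.~540--568.

\bibitem{Fletcher}
R.~Fletcher,
\emph{A class of methods for nonlinear programming with termination and
convergence properties}, in Integer and Nonlinear Programming, J.~Abadie, ed.,
North-Holland, Amsterdam, 1970.

\bibitem{Gao}
W.~Gao, D.~Goldfarb and F.~E. Curtis,
\emph{ADMM for multiaffine constrained optimization}, arXiv:1802.09592.

\bibitem{Hien}
L.~T.~K. Hien and D.~Papadimitriou,
\emph{Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear
coupling constraints}, arXiv:2201.07657.

\bibitem{Hong}
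M.~Hong, Z.-Q. Luo and M.~Razaviyayn,
\emph{Convergence analysis of alternating direction method of multipliers for a
family of nonconvex problems}, SIAM J. Optim., 26 (2016), pp.~337--364.

\bibitem{Lanza}
A.~Lanza, S.~Morigi, F.~Sgallari and Y.-W. Wen,
\emph{Image restoration with Poisson-Gaussian mixed noise},
Comput. Methods Biomech. Biomed. Eng. Imaging Vis., 2 (2014), pp.~12--24.

\bibitem{Meyer}
R.~R. Meyer,
\emph{Sufficient conditions for the convergence of monotonic mathematical
programming algorithms}, J. Comput. System Sci., 12 (1976), pp.~108--121.

\bibitem{Themelis}
A.~Themelis and P.~Patrinos,
\emph{Douglas-Rachford splitting and ADMM for nonconvex optimization: tight
convergence results}, SIAM J. Optim., 30 (2020), pp.~149--181.

\bibitem{Wang}
Y.~Wang, W.~Yin and J.~Zeng,
\emph{Global convergence of ADMM in nonconvex nonsmooth optimization},
J. Sci. Comput., 78 (2019), pp.~29--63.

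\bibitem{Zangwill}
W.~I. Zangwill,
\emph{Nonlinear Programming: A Unified Approach},
Prentice-Hall, Englewood Cliffs, NJ, 1969.

\bibitem{Zhang}
J.~Zhang, Y.~Duan, Y.~Lu, M.~K. Ng and H.~Chang,
\emph{Bilinear constraint based ADMM for mixed Poisson-Gaussian noise removal},
arXiv:1910.08206 (2019); journal version in Inverse Probl. Imaging, 15 (2021).
All numbering and comparisons refer to the arXiv version.

\end{thebibliography}

\end{document}
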